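# Point-Based Backup with Few Hidden States: Unique Games Hardness and a New Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Known guarantees for the point-based backup in decentralized POMDPs depend on the number $K$ of retained sub-policies. We ask how they depend on the number $m$ of states to which the system can move. With two agents and nonnegative values, a *blind* backup, which ignores all observations, obtains $1/m$ of the optimum. We show that this ratio can always be improved, but only barely. Let $\kappa=(K/m^2)^{1/4}$. We give a randomized polynomial-time algorithm with ratio $(1+\gamma)/m$, where $\gamma=e^{-O(\kappa)}/\mathrm{poly}(m,K)$. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best achievable $\gamma$ is $e^{-\Theta(\kappa)}$ whenever $m\le\sqrt K/(C\ln^3K)$, for an absolute constant $C$. With two states, the best ratio is therefore $1/2+\exp(-\Theta(K^{1/4}))$. Under the same assumptions, the blind ratio is optimal up to a factor $1+o(1)$ for all $m\le K/(C\ln^3K)$. The hard instances have correlated observations.

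**Categories and Subject Descriptors:** I.2 [Artificial Intelligence]: Multiagent systems

**General Terms:** Algorithms, Theory

**Keywords:** DEC-POMDPs, team decision problem, approximation

## 1. INTRODUCTION

Decentralized POMDPs (DEC-POMDPs) model agents that share a reward but receive separate observations. Finite-horizon planning in this model is NEXP-complete [4]. Point-based solvers such as MBDP [17] cope by retaining only $K=\mathsf{MaxTree}$ sub-policies per agent. Their basic step, the backup, assigns one of these sub-policies to each observation.

Kumar and Zilberstein [12] proved that the backup is NP-complete, by reduction from the team decision problem of Tsitsiklis and Athans [18]. They also obtained a $1/K$ approximation for nonnegative values, following Cogill and Lall [6]. Their weighted constraint formulation makes later results on Max 2-CSP applicable. Kindler, Kolla and Trevisan [10] achieve ratio $\Omega(\log K/K)$, which is optimal for general constraints under the Unique Games Conjecture (UGC) [8, 9].

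The constraints of a backup are not general, however. Each is a mixture of the same few value tables, one per hidden state. The reduction in [12] conceals this structure by creating a state for every joint observation. This leads to our question: *how well can the backup be approximated when only $m$ successor states are possible?*

Ignoring the observations gives ratio $1/m$. In the other direction, the two-hypothesis detection problem of [18] is hard to solve exactly, and the hard linear equations of [9], taken modulo $m\le K$, point to an upper bound of $O(\log m/m)$. Raghavendra [16] shows that under the UGC a semidefinite program gives the best ratio for every fixed family of constraints, but does not evaluate that ratio. Håstad [7] shows that a *random* assignment can always be beaten, whereas the baseline here is the best *constant* assignment. We know of no earlier work that determines the ratio for a fixed $m\ge2$ and large $K$.

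In this work, we determine both the leading term and the scale of the correction. Write the best polynomial-time ratio as $(1+\gamma)/m$, and put $\kappa=(K/m^2)^{1/4}$. Theorems 1 and 2 give the following bounds.

| Number of states | Bound | Assumptions |
|---|---|---|
| all $m\ge2$ | $\gamma\ge\Omega\big(e^{-196\kappa}/(mK^4)\big)$ | none |
| $m\le\sqrt K/(C\ln^3K)$ | $\gamma=e^{-\Theta(\kappa)}$ | UGC, $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
| $m\le K/(C\ln^3K)$ | $\gamma\le C\ln K\sqrt{m/K}$ | UGC, $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |

A proof of the UGC was announced in a 2026 preprint [15]. We keep the conjecture as an explicit hypothesis.

The exponent $1/4$ comes from four-cycles. In a hard instance, each pair of sub-policies is rewarded in at most one state, so the value tables form a partial coloring of a $K\times K$ grid. Our hard instances color a grid pattern with no four-cycles. There the agents can profit only from very rare deviations. Our algorithm shows that no coloring is substantially worse. Either the instance has a simple exploitable feature, or a count of four-cycles yields a correlation of order $1/\kappa$. Deviating with probability $e^{-O(\kappa)}/\mathrm{poly}(K)$ turns that correlation into a gain.

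Several tools are borrowed. The reduction follows the long-code scheme of [9] and uses Mossel's Gaussian bound [13]. Threshold rounding comes from [5, 10], and the algorithm calls the cut-norm procedure of Alon and Naor [1]. Our fourth-moment argument is related to the bounds on factorization norms of four-cycle-free matrices in [2].

## 2. THE BACKUP PROBLEM

### 2.1 Backup with few successor states

We use the two-agent model of [12]. Agent $i$ has observation set $Z_i$. The sets $P$ and $Q$ of available sub-policies have size at most $K$. Rewards and sub-policy values are nonnegative, as the guarantee in [12] also requires.

Fix a belief and a joint action. Let $w(s)$ be the probability that the next state is $s$, and suppose that $w$ is supported on at most $m$ states. Let $\mu_s$ be the distribution of the joint observation in state $s$, with marginals $\mu_s^1$ and $\mu_s^2$. Put $U_s(p,q)=w(s)V(p,q,s)$. Apart from the immediate reward, the backup maximizes

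$$\mathrm{val}(\delta_1,\delta_2)=\sum_{s=1}^m\ \mathbb E_{(z_1,z_2)\sim\mu_s}\,U_s\big(\delta_1(z_1),\delta_2(z_2)\big)\tag{1}$$

over decision rules $\delta_1:Z_1\to P$ and $\delta_2:Z_2\to Q$. We call the maximum $\mathrm{OPT}$. An algorithm has *ratio* $\lambda$ if its expected value is always at least $\lambda\cdot\mathrm{OPT}$. Throughout, $m,K\ge2$.

A ratio for (1) carries over to the complete backup: try every joint action and add its nonnegative immediate reward. Conversely, every instance of (1) is a backup. Add a start state with reward zero that moves to a uniformly random $s$, take $P$ and $Q$ as the action sets, and give reward $mU_s$ in the second and last step.

The start state can also be avoided. Use a uniform belief over $m$ states that never change, and let each sub-policy repeat one action for many steps. The immediate reward is then an arbitrarily small part of the total.

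The best blind backup has value $\mathrm{BLIND}=\max_{p,q}\sum_sU_s(p,q)$. Every entry $U_s(p,q)$ is at most $\mathrm{BLIND}$, so

$$\mathrm{OPT}\le m\cdot\mathrm{BLIND}.$$

### 2.2 Gaussian notation

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. For $t\ge0$,

$$t\,\bar\Phi(t)\le\phi(t)\le(1+t)\bar\Phi(t),\qquad\bar\Phi(t)\le e^{-t^2/2}.\tag{2}$$

For $\alpha=\bar\Phi(t_1)$ and $\beta=\bar\Phi(t_2)$, let $\Gamma_\rho(\alpha,\beta)=\Pr[X>t_1,\,Y>t_2]$, where $X,Y$ are standard normals with correlation $\rho$. We use the classical identity

$$\Gamma_\rho(\alpha,\beta)=\alpha\beta+\int_0^\rho\frac{1}{2\pi\sqrt{1-u^2}}\exp\Big(-\frac{t_1^2+t_2^2-2ut_1t_2}{2(1-u^2)}\Big)\,du.\tag{3}$$

## 3. COMPLEXITY OF APPROXIMATE BACKUP

A unique game is a bipartite graph with a permutation $\pi_{uv}$ of $[R]$ on each edge $(u,v)$. A labeling $\ell$ satisfies the edge if $\pi_{uv}(\ell(v))=\ell(u)$. The UGC [8] states that for each $\xi>0$ there is an $R$ for which it is NP-hard to distinguish games with a $1-\xi$ fraction of satisfiable edges from games with at most a $\xi$ fraction.

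**THEOREM 1.** *Assume the UGC. There is an absolute constant $C$ such that, for fixed $m$ and $K$, it is NP-hard to approximate (1) within ratio*

*(a) $(1+e^{-\kappa/C})/m$, if $m\le\sqrt K/(C\ln^3K)$;*

*(b) $\big(1+C\ln K\sqrt{m/K}\big)/m$, if $m\le K/(C\ln^3K)$.*

We first give a reduction for arbitrary value tables, then construct the tables, and finally bound the value of the resulting instances.

### 3.1 The reduction

The *correlation* of a distribution $\nu$ on $\Omega\times\Omega$ is the maximum of $\mathbb E_\nu[f(p)g(q)]$ over functions $f,g$ with mean zero and variance one. For $f:\Omega^R\to\mathbb R$, the influence $\mathrm{Inf}_i(f)$ is the expected variance of $f$ in coordinate $i$ under the uniform measure.

We use the following case of [13, Theorem 1.14]. Suppose that $\nu$ has uniform marginals and correlation at most $\rho<1$. For every $\zeta>0$ there is $\tau>0$, independent of $R$, such that any $f,g:\Omega^R\to[0,1]$ with all influences at most $\tau$ satisfy

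$$\mathbb E_{\nu^{\otimes R}}[f(x)g(y)]\le\Gamma_\rho(\mathbb Ef,\mathbb Eg)+\zeta.\tag{4}$$

**LEMMA 1.** *Let $|\Omega|=k$, and let $E_1,\dots,E_m\subseteq\Omega\times\Omega$ be disjoint, with union $E$. Suppose that each $E_s$ carries a rational distribution $\nu_s$ with uniform marginals and correlation at most $\rho<1$. Put*

$$\sigma=\max_{\alpha,\beta}\sum_{(p,q)\in E}\Gamma_\rho(\alpha_p,\beta_q),$$

*where $\alpha,\beta$ range over distributions on $\Omega$. Under the UGC, for each $\zeta>0$ it is NP-hard to distinguish $\mathrm{OPT}\ge m-\zeta$ from $\mathrm{OPT}\le\sigma+\zeta$, with $P=Q=\Omega$ and $U_s=\mathbf 1_{E_s}$.*

PROOF. Fix a rational $0<\eta\le\min\{1/2,\zeta/(4m)\}$. Choose $\tau$ so that (4) holds for every $\nu_s$ with error $\zeta/(2k^2)$. The parameter $\xi$ is chosen last.

Given a unique game, define $\mu_s$ as follows. Draw a random edge $(u,v)$ and an independent random edge $(u,v')$ at the same vertex $u$. Draw $(x,y)\sim\nu_s^{\otimes R}$. Independently resample each coordinate of $x$ and of $y$ uniformly with probability $\eta$. Agent 1 observes $(v,x\circ\pi_{uv})$ and agent 2 observes $(v',y\circ\pi_{uv'})$, where $(x\circ\pi)_j=x_{\pi(j)}$. The instance has polynomial size.

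Suppose that $\ell$ satisfies a $1-\xi$ fraction of the edges. On observing $(v,x')$, let each agent play $x'_{\ell(v)}$. With probability at least $1-2\xi-2\eta$, both edges are satisfied and coordinate $\ell(u)$ is resampled in neither string. The pair played then lies in $E_s$. Hence $\mathrm{OPT}\ge m-\zeta$ for small $\xi$.

Now suppose that no labeling satisfies more than a $\xi$ fraction, and fix any decision rules. Let $F_{v,p}(x)$ be the probability that agent 1 plays $p$ at $(v,x')$, where $x'$ is a resampled copy of $x$. Define $G_{v,q}$ likewise for agent 2. Averaging over the edges at $u$, put

$$f_{u,p}(x)=\mathbb E_vF_{v,p}(x\circ\pi_{uv}),\qquad g_{u,q}(y)=\mathbb E_vG_{v,q}(y\circ\pi_{uv}).$$

Then

$$\mathrm{val}=\mathbb E_u\sum_s\sum_{(p,q)\in E_s}\mathbb E_{\nu_s^{\otimes R}}\big[f_{u,p}(x)g_{u,q}(y)\big].$$

Call $u$ *influential* if one of its $2k$ functions has an influence above $\tau$. Such a vertex contributes at most $m$. Any other vertex contributes at most $\sigma+\zeta/2$ by (4), because $(\mathbb Ef_{u,p})_p$ and $(\mathbb Eg_{u,q})_q$ are distributions that do not depend on $s$.

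It remains to bound the probability $\omega$ that $u$ is influential. Resampling multiplies the degree-$j$ part of a function by $(1-\eta)^j$. Each $F_{v,p}$ and $G_{v,q}$ therefore has total influence at most $\max_jj(1-\eta)^{2j}\le1/\eta$. Let $L_v$ be the set of coordinates with influence at least $\tau/2$ on one of the functions of $v$. Then $|L_v|\le4k/(\eta\tau)$.

Label each influential $u$ with a coordinate $i$ of influence above $\tau$. Influences are convex and at most 1, so $\pi_{uv}^{-1}(i)\in L_v$ for at least a $\tau/2$ fraction of the edges at $u$. Labeling each $v$ randomly from $L_v$ satisfies an expected fraction at least $\omega\eta\tau^2/(8k)$ of all edges. Thus $\omega\le8k\xi/(\eta\tau^2)$, and $m\omega\le\zeta/2$ for small $\xi$. □

### 3.2 The value tables

The distributions $\nu_s$ must have exactly uniform marginals and small correlation. We obtain them by coloring at random and then correcting the weights. Let $J$ be the all-ones matrix and $\|\cdot\|$ the spectral norm.

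We use a bound of Bandeira and van Handel [3, Corollary 3.12 and Remark 3.13]. Let $X$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, centered and bounded by 1. If the variances in each row sum to at most $d$, then $\Pr[\|X\|>C_0\sqrt d+t]\le Ne^{-t^2/C_0}$ for an absolute constant $C_0$.

**LEMMA 2.** *There is an absolute constant $C_1$ with the following property. Let $H$ be a $k\times k$ zero-one matrix, $k\ge2$, with all row and column sums $n$ and $\|H-(n/k)J\|\le\sqrt n$. If $d=n/m\ge C_1\ln^3k$, then the support of $H$ splits into $m$ sets, each carrying a rational distribution with uniform marginals and correlation at most $C_1/\sqrt d$.*

PROOF. Give each cell of the support an independent uniform color in $[m]$. Let $A$ be the indicator matrix of a color class, viewed also as a bipartite graph. Apply the Chernoff bound to its degrees, and the bound above to the symmetric dilation of $A-H/m$. Since $m\le k$, with positive probability all classes satisfy

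$$|\deg_i-d|\le5\sqrt{d\ln k}\ \text{ for every vertex }i,\qquad\|A-(d/k)J\|\le C_2\sqrt d,\tag{5}$$

where $C_2$ is absolute. Here we also used $\|H/m-(d/k)J\|\le\sqrt d$. Fix such a coloring and one class. For large $C_1$, all degrees lie in $[d/2,2d]$.

Let $T$ be the random-walk matrix of $A$. By (5), the second singular value of $A$ is at most $C_2\sqrt d$. The second largest eigenvalue of $T$ is therefore at most $2C_2/\sqrt d\le1/2$.

Define $e_i=d/\deg_i-1$ on rows and $e_i=1-d/\deg_i$ on columns. Then $\sum_i\deg_ie_i=0$ and $\|e\|_\infty\le10\sqrt{\ln k/d}$. The system $(I-T)h=e$ has a unique solution with stationary mean zero. This solution is rational and equals

$$h=\tfrac12\sum_{j\ge0}\big(\tfrac{I+T}2\big)^je.$$

Every stationary probability is at least $1/(8k)$. So the $j$th summand has sup norm at most $\min\{1,\sqrt{8k}\,(3/4)^j\}\|e\|_\infty$. Hence $\|h\|_\infty=O(\ln^{3/2}k/\sqrt d)\le1/2$ for large $C_1$. Put

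$$\nu(p,q)=A_{pq}\,\frac{1+h_p-h_q}{kd}\ \ge\ 0.$$

The equations $(I-T)h=e$ say exactly that each row and column of $\nu$ sums to $1/k$. For $f,g$ with mean zero and variance one,

$$kd\;\mathbb E_\nu[fg]=f^\top Ag+(hf)^\top Ag-f^\top A(hg),$$

where $hf$ and $hg$ are pointwise products. In each term, one of the two vectors sums to zero, so $A$ may be replaced by $A-(d/k)J$. By (5), the right side is at most $2C_2\sqrt d\,k$. The correlation is thus at most $2C_2/\sqrt d$. □

### 3.3 Bounding the value

**LEMMA 3.** *Suppose that $E\subseteq\Omega\times\Omega$ has no four-cycle, that is, no two rows share two columns. If $0<\rho\le1/200$, then $\sigma\le1+k^2e^{-1/(400\rho)}$.*

PROOF. We first show that for all $\alpha,\beta\in[0,1]$,

$$\Gamma_\rho(\alpha,\beta)\le\alpha\beta+\tfrac14\,\alpha(1-\alpha)\beta(1-\beta)+e^{-1/(400\rho)}.\tag{6}$$

Let $t_0=(200\rho)^{-1/2}\ge1$, and let $t_1,t_2$ be the thresholds of $\alpha,\beta$. If $|t_1|>t_0$ or $|t_2|>t_0$, then

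$$\Gamma_\rho(\alpha,\beta)-\alpha\beta\le\min\{\alpha,1-\alpha,\beta,1-\beta\}\le e^{-t_0^2/2}=e^{-1/(400\rho)}.$$

Otherwise the integrand in (3) is at most $2e^{2\rho t_0^2}\phi(t_1)\phi(t_2)$. By (2), $\phi(t_1)\le4t_0\,\alpha(1-\alpha)$, and similarly for $t_2$. Since $32\rho t_0^2e^{2\rho t_0^2}<1/4$, inequality (6) follows.

Now let $\alpha,\beta$ be distributions on $\Omega$. Put $X=\sum_p\alpha_p(1-\alpha_p)$ and $Y=\sum_q\beta_q(1-\beta_q)$. Draw $p,p'$ from $\alpha$ and $q,q'$ from $\beta$, independently. With probability $XY$ we have $p\ne p'$ and $q\ne q'$. In that event, one of the four cells they determine lies outside $E$. A union bound gives

$$\sum_{(p,q)\in E}\alpha_p\beta_q\le1-XY/4.$$

Sum (6) over $E$. The middle terms add at most $XY/4$, which cancels this deficit. □

PROOF OF THEOREM 1. (a) Choose a prime $n\in[\sqrt K/2,\sqrt K]$, and let $\Omega=\mathbb F_n^2$, so that $k=n^2\le K$. We use the classical point-line construction [11]: row $(x_1,x_2)$ is adjacent to column $(y_1,y_2)$ when $x_2+y_2=x_1y_1$.

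The resulting matrix $H$ is $n$-regular. Two distinct rows share one column if their first coordinates differ, and none otherwise. Hence $H$ has no four-cycle, and $HH^\top=nI+J-I_n\otimes J_n$. This matrix has eigenvalue $n^2$ on the constants and eigenvalues $n$ and $0$ elsewhere, so $\|H-(n/k)J\|\le\sqrt n$.

We have $d=n/m\ge\kappa^2/2$, and the hypothesis says that $\kappa^2\ge C\ln^3K$. For large $C$, Lemma 2 applies with $\rho=\sqrt2\,C_1/\kappa\le1/200$. Lemma 3 then gives

$$\sigma\le1+K^2e^{-\kappa/(600C_1)}\le1+\tfrac12e^{-\kappa/C}.$$

Lemma 1 with small $\zeta$ completes this part.

(b) Take $H=J$ and $k=n=K$. Lemma 2 applies with $\rho=C_1\sqrt{m/K}$, and $2\rho\ln K\le1$ for large $C$. Gaussian hypercontractivity gives $\Gamma_\rho(\alpha,\beta)\le(\alpha\beta)^{1/(1+\rho)}$ [14]. By concavity, $\sum_p\alpha_p^{1/(1+\rho)}\le K^\rho$ for every distribution $\alpha$. Therefore $\sigma\le K^{2\rho}\le1+4\rho\ln K$, and we apply Lemma 1 again. □

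These gaps also exclude randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Values lie in $[0,m]$, so an expected value above the gap threshold by a constant exceeds it with constant probability.

## 4. AN ALGORITHM THAT BEATS THE BLIND BACKUP

From here on, $a,b,c,d$ denote states. A *switching rule* is specified by sets $A\subseteq Z_1$, $B\subseteq Z_2$ and sub-policies $p,p',q,q'$. Agent 1 plays $p'$ on $A$ and $p$ elsewhere. Agent 2 plays $q'$ on $B$ and $q$ elsewhere. Blind backups are a special case.

The algorithm builds a short list of pairs $(A,B)$ using two subroutines. The first is due to Alon and Naor [1]. Given a real matrix $\Delta$, it finds in deterministic polynomial time sets with

$$|\Delta(A\times B)|\ge c_0\max_{A',B'}|\Delta(A'\times B')|,$$

where $c_0\in(0,1]$ is absolute and $\Delta(\cdot)$ denotes a sum of entries.

The second is a semidefinite program. Set

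$$t=7\sqrt\kappa,\qquad\theta=\bar\Phi(t),\qquad\varepsilon=\frac{c_0\theta^2}{100K^2}.$$

For $a\ne b$, the program $\mathrm{SDP}(a,b)$ has a vector $x_z$ for each $z\in Z_1$ and a vector $y_z$ for each $z\in Z_2$:

$$\begin{aligned}
\text{maximize}\quad&\mathbb E_{\mu_a}\langle x_{z_1},y_{z_2}\rangle\\
\text{subject to}\quad&|x_z|^2\le K,\quad|y_z|^2\le K\quad\text{for all }z,\\
&\mathbb E_{\mu_b}|x_{z_1}|^2\le1,\quad\mathbb E_{\mu_b}|y_{z_2}|^2\le1,\\
&\mathbb E_{\mu_b}\max\{0,\langle x_{z_1},y_{z_2}\rangle\}\le\theta^2.
\end{aligned}$$

To round a solution, draw one standard Gaussian vector $g$. For each $z$ with $\langle g,x_z\rangle>t|x_z|$, put $z$ in $A$ independently with probability $|x_z|/\sqrt K$. Form $B$ from the vectors $y_z$ in the same way, with the same $g$.

**Algorithm 1: SwitchBackup**

1. For all $a\ne b$, list $(A_1,A_2)$, where $A_i=\{z:\mu_a^i(z)>\mu_b^i(z)\}$.
2. For all $a,b,c,d$, run the Alon–Naor procedure on $\mu_a+\mu_d-\mu_b-\mu_c$. List the result $(A,B)$ and also $(A^c,B)$.
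3. For all $a\ne b$, solve $\mathrm{SDP}(a,b)$ to additive error $1/(42\kappa)$. Round it and list the result.
4. Return the best switching rule over all listed pairs and all $p,p',q,q'$.

**THEOREM 2.** *For all $m,K\ge2$, Algorithm 1 runs in time polynomial in the input size and has ratio $(1+\gamma)/m$, where*

$$\gamma=\varepsilon^2/m=\Omega\big(e^{-196\kappa}/(mK^4)\big).$$

The estimate on $\gamma$ follows from (2), which gives $\theta\ge e^{-t^2}/5$. The rest of this section proves the theorem.

### 4.1 From values to colors

If $\mathrm{BLIND}=0$ there is nothing to prove, so scale to $\mathrm{BLIND}=1$. If $\mathrm{OPT}\le m-\varepsilon^2$, the blind backup already has the required ratio. Assume from now on that an optimal pair $\delta^*=(\delta_1^*,\delta_2^*)$ has value above $m-\varepsilon^2$.

Give cell $(p,q)$ the *color* $\chi(p,q)=s$ if $U_s(p,q)\ge1-\varepsilon$. A cell has at most one color, since $\sum_sU_s\le1$. Under $\delta^*$, each state satisfies $\mathbb E_{\mu_s}[1-U_s]\le\varepsilon^2$. Markov's inequality gives

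$$\Pr_{\mu_s}\big[\delta^*\text{ plays a cell of color }s\big]\ge1-\varepsilon\quad\text{for every }s.\tag{7}$$

Define the *score* of a pair of rules as $\sum_s\Pr_{\mu_s}[\text{the cell played has color }s]$. Its value is at least $1-\varepsilon$ times its score. It suffices to show that the algorithm considers a rule with expected score at least $1+3\varepsilon$. The expected value returned is then at least $1+\varepsilon$, while $\mathrm{OPT}\le m$.

### 4.2 Informative marginals

**LEMMA 4.** *If $\mu_a^i$ and $\mu_b^i$ have total variation distance above $3\varepsilon$ for some $a,b,i$, then step 1 yields score at least $1+3\varepsilon$.*

PROOF. By symmetry take $i=1$. The distance for agent $j$ is $D_j=\mu_a^j(A_j)-\mu_b^j(A_j)$.

Suppose that some column contains both colors $a$ and $b$. Let agent 2 always play this column. Let agent 1 choose a cell of color $a$ on $A_1$ and a cell of color $b$ elsewhere. The score is at least $1+D_1$.

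Otherwise, consider the event that the column played by $\delta_2^*$ contains color $a$. By (7), it has probability at least $1-\varepsilon$ under $\mu_a$ and at most $\varepsilon$ under $\mu_b$. Hence $D_2\ge1-2\varepsilon$. If some row contains both colors, the symmetric rule has score at least $2-2\varepsilon$.

If no row does, then also $D_1\ge1-2\varepsilon$. Play a cell of color $a$ on $A_1\times A_2$ and a cell of color $b$ on $A_1^c\times A_2^c$. The score is at least $2-8\varepsilon$. □

We may therefore assume that, for each agent, all marginals are within distance $3\varepsilon$ of each other. Consider a switching rule with $\chi(p,q)=a$, $\chi(p,q')=b$ and $\chi(p',q)=c$. Write $J_s=\mu_s(A\times B)$. These three cells contribute

$$\big(1-\mu_a^1(A)-\mu_a^2(B)+J_a\big)+\big(\mu_b^2(B)-J_b\big)+\big(\mu_c^1(A)-J_c\big)$$

to the score. Consequently,

$$\text{score}\ge1-6\varepsilon+J_a-J_b-J_c+J_d,\tag{8}$$

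where $d=\chi(p',q')$. The term $J_d$ is omitted if that cell has no color.

### 4.3 Twisted rectangles

A *rectangle* is a choice of $p,p',q,q'$, not necessarily distinct, whose four cells are all colored. With colors named as in (8), it is *twisted* if $\{a,d\}\ne\{b,c\}$ as multisets.

**LEMMA 5.** *If a twisted rectangle exists, then step 2 yields score at least $1+3\varepsilon$.*

PROOF. Write $\Delta=\mu_a+\mu_d-\mu_b-\mu_c=\sum_s\lambda_s\mu_s$. The integers $\lambda_s$ sum to zero and are not all zero, so some $\lambda_s\ge1$. By (7), $\delta^*$ plays some cell of color $s$ with $\mu_s$-probability at least $(1-\varepsilon)/K^2$. Under any other state, it plays that cell with probability at most $\varepsilon$.

The preimage of this cell is a product set. Its $\Delta$-mass is at least $(1-\varepsilon)/K^2-2\varepsilon\ge1/(2K^2)$. The sets found in step 2 thus satisfy $|\Delta(A\times B)|\ge c_0/(2K^2)$.

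Since $|\Delta(Z_1\times B)|\le6\varepsilon$, one of $A\times B$ and $A^c\times B$ has $\Delta$-mass at least $c_0/(2K^2)-6\varepsilon$. By (8), the score is at least $1+c_0/(2K^2)-12\varepsilon\ge1+3\varepsilon$. □

### 4.4 Colorings with no twisted rectangle

The remaining case includes the hard instances of Theorem 1(a). The next lemma is the source of the exponent $1/4$.

**LEMMA 6.** *If no rectangle is twisted, then $\mathrm{SDP}(a,b)$ has optimum at least $1/(6\kappa)$ for some $a\ne b$.*

PROOF. For a cell of color $s$, let $\pi_s(p,q)$ be the probability under $\mu_s$ that $\delta^*$ plays it. Set $\pi_s=0$ on all other cells. Define

$$r_p=\tfrac1K+\Pr_{\mu_1}[\delta_1^*=p],\qquad\ell_q=\tfrac1K+\Pr_{\mu_1}[\delta_2^*=q],\qquad N_s(p,q)=\frac{\pi_s(p,q)}{\sqrt{r_p\ell_q}}.$$

Both $r$ and $\ell$ sum to at most 2. Since $3\varepsilon\le1/K$, they bound the row and column probabilities of $\delta^*$ in every state.

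*Choosing two colors.* For $a\ne b$, let $S_{ab}$ be the set of ordered row pairs $(p,p')$ with $\chi(p,q)=a$ and $\chi(p',q)=b$ for some $q$. These $m(m-1)$ sets are disjoint. Indeed, a pair in both $S_{ab}$ and $S_{a'b'}$ determines a rectangle. It is not twisted, so $\{a,b'\}=\{a',b\}$, which forces $(a,b)=(a',b')$. We can therefore choose $a\ne b$ with

$$\sum_{(p,p')\in S_{ab}}r_pr_{p'}\le\frac{4}{m(m-1)}\le\frac8{m^2}.$$

Let $o_q$ be the smaller of the sums of $\pi_a$ and $\pi_b$ in column $q$. Closeness of the marginals and (7) give $\sum_qo_q\ge1-5\varepsilon\ge0.9$. By Cauchy–Schwarz,

$$\sum_{p,p'}\sqrt{r_pr_{p'}}\,(N_aN_b^\top)_{pp'}\ \ge\ \sum_q\frac{o_q^2}{\ell_q}\ \ge\ 0.4.$$

The matrix $N_aN_b^\top$ is supported on $S_{ab}$. A second application of Cauchy–Schwarz gives $\|N_aN_b^\top\|_F^2\ge m^2/50$.

*Counting four-cycles.* Put $N=N_a-N_b$, with singular values $\sigma_j$. Then

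$$\sum_j\sigma_j^4=\sum_{p,p',q,q'}N_{pq}N_{pq'}N_{p'q}N_{p'q'}.$$

An untwisted rectangle with colors in $\{a,b\}$ has an even number of cells of color $b$. Every term is therefore nonnegative. The terms with color $a$ in row $p$ and color $b$ in row $p'$ sum to $\|N_aN_b^\top\|_F^2$. Hence $\sum_j\sigma_j^4\ge m^2/50$.

Let $M=\sum_j\sigma_j^3$. There are at most $K$ singular values, so Hölder's inequality gives

$$\frac{\sum_j\sigma_j^4}{M}\ge\Big(\frac1K\sum_j\sigma_j^4\Big)^{1/4}\ge\frac1{2.7\,\kappa}.\tag{9}$$

*Constructing vectors.* Take a singular value decomposition $N=L\Sigma R^\top$. Let $u_p$ be row $p$ of $L\Sigma^{3/2}$ divided by $\sqrt{Mr_p}$. Let $v_q$ be row $q$ of $R\Sigma^{3/2}$ divided by $\sqrt{M\ell_q}$. Then

$$\sum_pr_p|u_p|^2=\sum_q\ell_q|v_q|^2=1,$$

and in particular every squared norm is at most $K$. Moreover,

$$W_{pq}:=\langle u_p,v_q\rangle=\frac{(NN^\top N)_{pq}}{M\sqrt{r_p\ell_q}}.$$

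Suppose that $(p,q)$ has color $a$ or $b$. Each nonzero term $N_{pq'}N_{p'q'}N_{p'q}$ of the numerator completes an untwisted rectangle with $(p,q)$. By the parity observation above, $W\ge0$ on cells of color $a$ and $W\le0$ on cells of color $b$.

Also $\sum_{p,q}(\pi_a-\pi_b)(p,q)\,W_{pq}=\sum_j\sigma_j^4/M$. By (9), either $\sum\pi_aW$ or $-\sum\pi_bW$ is at least $1/(5.4\kappa)$. In the second case, exchange $a$ and $b$ and negate all $u_p$. We may thus assume the first.

Set $x_z=u_{\delta_1^*(z)}$ and $y_z=v_{\delta_2^*(z)}$. The norm constraints of $\mathrm{SDP}(a,b)$ hold. By (7) and $|W_{pq}|\le K$, the left side of the last constraint is at most $K\varepsilon\le\theta^2$. For the same reasons, the objective is at least $1/(5.4\kappa)-K\varepsilon\ge1/(6\kappa)$. □

**LEMMA 7.** *If $\mathrm{SDP}(a,b)$ has optimum at least $1/(6\kappa)$, then step 3 yields expected score at least $1+3\varepsilon$.*

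PROOF. Under $\mu_a$, the cell played by $\delta^*$ has color $a$ with probability at least $1-\varepsilon$. Its row contains color $b$ with probability at least $1-4\varepsilon$, by (7) and closeness of the marginals. The same holds for its column. Since $9\varepsilon<1$, there are $p,p',q,q'$ with $\chi(p,q)=a$ and $\chi(p,q')=\chi(p',q)=b$. By (8), the corresponding rule has score at least $1-6\varepsilon+J_a-2J_b$.

We next show that for $r\in[-1,1]$,

$$\tfrac12\theta^2t^2r\ \le\ \Gamma_r(\theta,\theta)\ \le\ \theta^2+\tfrac14\max\{0,r\}.\tag{10}$$

The upper bound follows from (3) and $\arcsin(r)/(2\pi)\le r/4$ for $r\ge0$. The lower bound is trivial for $r\le0$. For $0<r<1$ we argue as in [10, Lemma 17]:

$$\Pr[Y>t\mid X>t]\ \ge\ \bar\Phi\Big(t\sqrt{\tfrac{1-r}{1+r}}\Big)\ \ge\ \bar\Phi\big(t-\tfrac{rt}2\big)\ \ge\ \tfrac{rt}2\,\phi(t)\ \ge\ \tfrac12rt^2\theta.$$

The case $r=1$ follows by continuity.

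If the vectors $x,y$ of two observations have cosine $r$, both observations are selected with probability $|x||y|\,\Gamma_r(\theta,\theta)/K$. The computed solution has objective at least $1/(7\kappa)$, and $t^2=49\kappa$. Thus (10) and the constraints give

$$K\,\mathbb EJ_a\ge\frac{\theta^2t^2}{14\kappa}=\frac72\,\theta^2,\qquad K\,\mathbb EJ_b\le\theta^2\,\mathbb E_{\mu_b}\big[|x||y|\big]+\frac{\theta^2}4\le\frac54\,\theta^2.$$

The expected score is at least $1-6\varepsilon+\theta^2/K\ge1+3\varepsilon$. □

Lemmas 4–7 cover all cases, which proves the ratio in Theorem 2.

### 4.5 Complexity

Algorithm 1 makes $O(m^4)$ cut-norm calls, solves $O(m^2)$ semidefinite programs, and evaluates $O(m^4K^4)$ switching rules. Each program is convex in the Gram matrix. Its feasible region is bounded and contains a ball of radius $\Omega(\theta^2)$ around $I/2$.

Since $\ln(1/\varepsilon)=O(\kappa+\ln K)$, the ellipsoid method finds a feasible solution of the required accuracy in polynomial time. Polynomially many bits also suffice for the parameters and the Gaussian sampling, because the last inequality in Lemma 7 has slack exceeding $\varepsilon$. This completes the proof of Theorem 2.

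**COROLLARY 1.** *Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For $2\le m\le\sqrt K/(C\ln^3K)$, the supremum of the ratios achievable for (1) in randomized polynomial time is*

$$\frac1m\Big(1+\exp\big(-\Theta\big((K/m^2)^{1/4}\big)\big)\Big),$$

*with absolute implied constants.*

PROOF. In this range $\kappa\ge\ln K$, so the factor $mK^4$ in Theorem 2 is $e^{O(\kappa)}$. Theorem 1(a) gives the upper bound. □

## 5. CONCLUSION

We have determined how the number of hidden states governs the approximability of the two-agent backup with nonnegative values. Under the stated complexity assumptions, the blind ratio $1/m$ is asymptotically optimal until $m$ comes within a polylogarithmic factor of $\mathsf{MaxTree}$. It can nevertheless always be improved, using only two sub-policies per agent. The relative improvement is $e^{-\Theta(\kappa)}$ for $m\le\sqrt K/(C\ln^3K)$. It is at least inverse polynomial once $m\ge\sqrt K/\ln^2K$, where $\kappa\le\ln K$.

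These are worst-case results, and Algorithm 1 is meant to locate the threshold rather than to serve as a practical solver. The hard instances use large observation sets and observations that are correlated given the state. They help explain why a small state space alone cannot give a good guarantee. The constant in the exponent, and the exact order of $\gamma$ for $m$ between $\sqrt K$ and $K$, remain open.
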